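# A short proof of the minimax rate for classification with missing data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sell, Berrett and Cannings (2024) found the minimax excess risk, up to a logarithmic factor, for binary classification from incomplete feature vectors when the regression function has a sparse anova decomposition. We give a short, self-contained proof of their theorem. The lower bound compares just two finitely supported distributions. The upper bound combines inclusion–exclusion with a local average whose bandwidth is chosen from the features. The argument also removes the logarithmic factor and weakens the restrictions on the parameters.

## 1. Introduction

When the training features are incomplete, an interaction between several variables can be learned only from the observations that record all of them. Sell, Berrett and Cannings (2024), henceforth SBC, made this principle precise for nonparametric classification. Their Theorem 1 shows that, under tail, smoothness and margin conditions, the minimax excess risk is governed by the hardest interaction present in the regression function.

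Their proof, which is the only one we know of, is long. The lower bound applies a version of Assouad's lemma to separate lattice constructions for light and heavy tails, and then to a mixture that accommodates several interactions. The upper bound tracks the errors of recursively defined nearest neighbour estimators. It uses two high-probability events, a random exceptional set of test points and a dyadic partition of the feature space.

We replace these arguments using two observations. First, the model lets missingness depend on the features, so a location may be rare in the observed data and yet common among test points. All of the difficulty can therefore be placed at one location, up to sign changes, and two hypotheses suffice whatever the tails and the interactions. Second, the regression function is a signed sum of lower-dimensional regression functions, each of which can be estimated directly. With a suitable bandwidth, one random variable controls both the bias and the noise of each estimator, and the risk is bounded by integrating its tail. Section 2 states the result, Section 3 defines the classifier and Section 4 contains the whole proof. We do not consider Theorem 2 of SBC, on adaptation to an unknown set of interactions.

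Several ingredients come from earlier work. From SBC we take the use of sign reflections to identify anova components, and of point masses to supply the required signal strength. Test distributions that are singular relative to the training distribution were studied by Kpotufe and Martinet (2021). Our bandwidth is a known design-adaptive choice; see Guerre (2000), Gaïffas (2005, equation (3.13)) and Kpotufe (2011). Combining a pointwise exponential inequality with a margin condition goes back to Audibert and Tsybakov (2007), and Gadat, Klein and Marteau (2016) use locally chosen neighbourhoods under tail conditions. The lower density, and the threshold that we impose on the tail exponent, appear in Reeve, Cannings and Samworth (2021). The testing argument is Le Cam's two-point method (Tsybakov, 2009, Chapter 2). The only result we quote is the inequality of Hoeffding (1963): the average of $N$ independent $[0,1]$-valued variables differs from its mean by at least $y$ with probability at most $2e^{-2Ny^2}$.

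We close the introduction with notation. Let $[m]=\{1,\dots,m\}$, let $e_j$ be the $j$th standard basis vector and let $\|\cdot\|$ be the Euclidean norm. Elements of $\{0,1\}^d$ are called *patterns*. We write $v\preceq\omega$ if $v_j\le\omega_j$ for all $j$, and $d_\omega$ for the number of ones in $\omega$. The entrywise product is $\odot$, and $x^\omega=x\odot\omega$. For a vector $x$, we write $|x|$ for its entrywise absolute value. A minimum over the empty set is $+\infty$.

## 2. Statistical setting and minimax results

Let $(X,Y,O)\sim Q$ take values in $\mathbb R^d\times\{0,1\}\times\{0,1\}^d$, and let $\mu$ be the law of $X$. From independent copies of this triple we observe $(X_i^{O_i},Y_i,O_i)$, $i\in[n]$. Put
$$\eta(x)=\mathbb P(Y=1\mid X=x),\qquad \Delta(x)=|\eta(x)-1/2|,\qquad C^{\rm Bayes}(x)=\mathbf 1\{\eta(x)\ge1/2\}.$$
A data-dependent classifier $\hat C$ has excess risk
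$$\mathcal E(\hat C)=\int 2\Delta(x)\,\mathbf 1\{\hat C(x)\ne C^{\rm Bayes}(x)\}\,d\mu(x).$$

Let $\eta_\omega(x)=\mathbb P(Y=1\mid X^\omega=x^\omega)$. The anova components $f_\omega$ are determined recursively, on the support of $\mu$, by
$$\eta_\omega=\frac12+\sum_{v\preceq\omega}f_v,\qquad \omega\in\{0,1\}^d. \tag{1}$$

Fix $\mathcal O\subseteq\{0,1\}^d$ and a nonempty antichain $\Omega_\star$ of nonzero patterns. Let $\mathcal D=\{v:v\preceq\omega\text{ for some }\omega\in\Omega_\star\}$. Fix also $\boldsymbol\gamma\in[0,\infty)^d$, $\boldsymbol\beta\in(0,1]^d$, $\alpha,c_{\rm E}\ge0$ and $C_{\rm L},C_{\rm S},C_{\rm M}\ge1$. For $\omega\neq\mathbf 0$, set $\gamma_\omega=\min\{\gamma_j:\omega_j=1\}$ and $\beta_\omega=\min\{\beta_j:\omega_j=1\}$, and define the lower density
$$\rho_\omega(x)=\min_{o\in\mathcal O:\,\omega\preceq o}\ \inf_{0<r<1}\ r^{-d_\omega}\,\mathbb P\bigl(\|X^\omega-x^\omega\|<r\mid O=o\bigr).$$
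The following conditions are Definitions 1–5 of SBC, in the same order.

**Definition 1.** The class $\mathcal Q'_{\rm Miss}$ consists of the distributions $Q$ with these properties.

- **(D1)** For $o\in\mathcal O$ and $\omega\preceq o$, we have $\mathbb P(O=o)>0$ and $\mathbb P(Y=1\mid X^\omega=x^\omega,O=o)=\eta_\omega(x)$ on $\operatorname{supp}\mu$.
- **(D2)** If $\omega\notin\mathcal D$, then $f_\omega\equiv0$. If $\omega\in\Omega_\star$ and $\omega\preceq o\in\mathcal O$, then $\mathbb E\{f_\omega^2(X)\mid O=o\}\ge c_{\rm E}$.
- **(D3)** For $\omega\ne\mathbf 0$ and $t>0$, we have $\mathbb P\{\rho_\omega(X)<t\}\le C_{\rm L}t^{\gamma_\omega}$.
- **(D4)** For $\omega\ne\mathbf 0$ and $x,x'\in\operatorname{supp}\mu$, we have $|f_\omega(x)-f_\omega(x')|\le C_{\rm S}\|(x-x')^\omega\|^{\beta_\omega}$.
- **(D5)** For $t>0$, we have $\mathbb P\{\Delta(X)<t\}\le C_{\rm M}t^\alpha$.

Given $o_1,\dots,o_n\in\mathcal O$, let $n_\omega=\#\{i:\omega\preceq o_i\}$. The quantity of interest is
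$$\mathcal M=\inf_{\hat C}\sup_{Q\in\mathcal Q'_{\rm Miss}}\mathbb E_Q\bigl\{\mathcal E(\hat C)\mid O_1=o_1,\dots,O_n=o_n\bigr\}.$$
For $\omega\in\Omega_\star$, put
$$\theta_\omega=\gamma_\omega\Bigl(2+\frac{d_\omega}{\beta_\omega}\Bigr),\qquad \epsilon_\omega=(n_\omega\vee1)^{-\gamma_\omega/(\theta_\omega+\alpha)},$$
and let
$$R_\star=\max_{\omega\in\Omega_\star}\epsilon_\omega^{1+\alpha}=\max_{\omega\in\Omega_\star}(n_\omega\vee1)^{-\frac{\beta_\omega\gamma_\omega(1+\alpha)}{\gamma_\omega(2\beta_\omega+d_\omega)+\alpha\beta_\omega}}.$$

**Theorem 1.** *Suppose that $\theta_\omega>1$ for all $\omega\in\Omega_\star$, and that*
$$c_{\rm E}\le\frac1{8|\Omega_\star|},\qquad C_{\rm L}\ge(8d)^{(1+d)(1+\|\boldsymbol\gamma\|_\infty)},\qquad C_{\rm M}\ge2^\alpha.$$
*Then there is a constant $C\geq 1$, depending on neither $n$ nor $o_1,\dots,o_n$, such that*
$$\frac{R_\star}{32}\le\mathcal M\le CR_\star.$$

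This contains Theorem 1 of SBC. They impose the same bound on $C_{\rm L}$, and require $c_{\rm E}\le1/(16|\Omega_\star|)$. With extrema taken over $\Omega_\star$, they also assume
$$\min\gamma_\omega>\max\frac{\beta_\omega}{d_\omega},\qquad \max\alpha\beta_\omega\le\min d_\omega,\qquad C_{\rm M}\ge\max\bigl(1+6\cdot4^{d/\beta_\omega}\bigr).$$
The first of these gives $\theta_\omega>1$, and the other two give $C_{\rm M}\ge2^\alpha$. Their conclusion is
$$c\,(R+\iota)\le\mathcal M\le C\log_+^{(1+\alpha)/2}\Bigl(\min_{\omega\in\Omega_\star:\,n_\omega>0}n_\omega\Bigr)R+\iota. \tag{2}$$
Here $\log_+x=\log(x\vee e)$, the rate $R$ is the maximum of $\epsilon_\omega^{1+\alpha}$ over $\omega\in\Omega_\star$ with $n_\omega>0$, and $\iota$ is the indicator that $n_\omega=0$ for some $\omega\in\Omega_\star$. Terms involving $R$ are read as zero if that maximum is empty. If $\iota=0$, then $R_\star=R$. If $\iota=1$, then $R_\star=1\ge(R+1)/2$ and trivially $\mathcal M\le1$. Hence (2) holds with $c=1/64$.

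The two distributions in our lower bound have feature-dependent missingness and may put most of their mass on $O=\mathbf 0$, as Definition 1 permits. The constructions of SBC have the additional property that $O$ is independent of $(X,Y)$. Section S1 recovers this refinement, which is not needed for Theorem 1 or for (2).

## 3. The local averaging classifier

Suppose that $n_\omega\ge1$ for all $\omega\in\Omega_\star$. Inverting (1) by inclusion–exclusion and using (D2) gives
$$\eta-\frac12=\sum_{w\in\mathcal D}f_w=\sum_{w\in\mathcal D}\sum_{v\preceq w}(-1)^{d_w-d_v}\Bigl(\eta_v-\frac12\Bigr). \tag{3}$$
The double sum has at most $3^d$ terms. Set $\beta_{\mathbf 0}=1$, and for $v\in\mathcal D$ define
$$I_v(x,t)=\bigl\{i:v\preceq o_i,\ \|X_i^v-x^v\|^{\beta_v}\le t\bigr\},\qquad \lambda_v(x)=\min\bigl\{t>0:t^2\,\#I_v(x,t)\ge1\bigr\}.$$
The minimum exists because $\#I_v(x,t)$ is nondecreasing and right-continuous in $t$, is at most $n$, and is eventually positive.

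Let $\hat\eta_v(x)$ be the average of the labels $Y_i$ with $i\in I_v(x,\lambda_v(x))$. Define $\hat\eta$ by substituting $\hat\eta_v$ for $\eta_v$ in (3), and put $\hat C(x)=\mathbf 1\{\hat\eta(x)\ge1/2\}$. This classifier uses $\Omega_\star$ and $\boldsymbol\beta$, but neither $\alpha$ nor $\boldsymbol\gamma$.

## 4. Proofs

All statements about the training data are conditional on $O_1=o_1,\dots,O_n=o_n$. The pairs $(X_i,Y_i)$ are then independent, and the $i$th has the law of $(X,Y)$ given $O=o_i$. The test point $X\sim\mu$ is independent of them.

### 4.1. The construction used in the lower bound

Fix $\omega\in\Omega_\star$. Choose $v$ uniformly from $\Omega_\star$, and then $j$ uniformly from $\{j:v_j=1\}$. Let $\pi$ be the law of $v+2e_j$, and call the points of its support $\mathcal A$ *anchors*. We build a distribution $Q_g$ from three ingredients:

- **(a)** a finite set $\mathcal Z$ at distance at least $1$ from $\mathcal A$, whose points have $z_j\ge1$ if $\omega_j=1$ and $z_j=0$ otherwise;
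- **(b)** a function $g:\mathbb R^d\to[-1/2,1/2]$ that equals $1/2$ on $\mathcal A$, vanishes outside $\mathcal A\cup\mathcal Z$ and satisfies $|g(z)-g(z')|\le\|z-z'\|^{\beta_\omega}$ on $\mathcal Z$;
- **(c)** a random pair $(Z,O)$ with $Z\in\mathcal A\cup\mathcal Z$ and $\mathbb P(O=o)>0$ for all $o\in\mathcal O$. The law of $Z$ given $O=o$ must be the same distribution $\nu$ for all nonzero $o\in\mathcal O$, where $\nu\ge\pi/2$ has support $\mathcal A\cup\mathcal Z$.

Let $X=S\odot Z$, where $S$ is uniform on $\{-1,1\}^d$ and independent of $(Z,O)$. With $\operatorname{sgn}0=0$, generate the label by
$$\mathbb P(Y=1\mid X,O)=\frac12+\sum_{v\in\Omega_\star}F_v(X),\qquad F_v(x)=g(|x^v|)\prod_{j:v_j=1}\operatorname{sgn}x_j.$$
The nonzero coordinates of $X$ form a pattern in the antichain $\Omega_\star$, and only the term indexed by that pattern can be nonzero. So this is a valid probability, and $\Delta(X)=|g(Z)|$.

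**Lemma 2.** *The distribution $Q_g$ satisfies (D1), (D2) and (D4).*

*Proof.* If $v\preceq w$, then $F_v(X)$ is a function of $X^w$. Otherwise there is a $j$ with $v_j=1$ and $w_j=0$, and flipping $S_j$ negates $F_v(X)$ without changing $(X^w,O)$. Therefore
$$\mathbb P(Y=1\mid X^w,O)=\frac12+\sum_{v\in\Omega_\star:\,v\preceq w}F_v(X). \tag{4}$$
The right-hand side does not involve $O$, which proves (D1). Comparison with (1) shows that $f_v=F_v$ for $v\in\Omega_\star$, and $f_v=0$ otherwise. The anchors with pattern $v$ have $\nu$-mass at least $1/(2|\Omega_\star|)$, and $F_v^2(X)=1/4$ when $Z$ is one of them. This proves (D2).

Since $|F_v|\le1/2$, we need to check (D4) only for support points with $0<\|(x-x')^v\|<1$. Nonzero coordinates have modulus at least $1$, so $x^v$ and $(x')^v$ have the same signs. If one of the coordinates in $v$ vanishes, then $F_v(x)=F_v(x')=0$. Otherwise both points have pattern $v$, and $|x|,|x'|$ are distinct points of $\mathcal A\cup\mathcal Z$ at distance $\|(x-x')^v\|<1$. Anchors have integer coordinates, so by (a) both points lie in $\mathcal Z$. Then $v=\omega$, and (b) applies. ∎

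**Lemma 3.** *Suppose that $g_+$ and $g_-$ satisfy (b) and differ only at one point $z\in\mathcal Z$, where $g_\pm(z)=\pm\epsilon/2$ for some $\epsilon\in(0,1]$. Suppose also that $n_\omega\nu(\{z\})\epsilon^2\le1/2$. Then, for every classifier and every $x$ with $|x|=z$, the probabilities of the event $\{\hat C(x)\ne C^{\rm Bayes}(x)\}$ under $Q_{g_+}$ and $Q_{g_-}$ sum to at least $1/8$.*

*Proof.* Let $p_\pm$ be the two mass functions of the training data. Their affinity $\sum\sqrt{p_+p_-}$ is a product over the observations, and the law of the features does not depend on $g$. By (4), an observation with $\omega\not\preceq o_i$ contributes the factor $1$. If $\omega\preceq o_i$, the label probabilities differ only when $Z=z$, where they are $(1\pm\epsilon)/2$ in some order. The factor is then
$$1-\nu(\{z\})+\nu(\{z\})\sqrt{1-\epsilon^2}\ge1-\nu(\{z\})\epsilon^2.$$
So the affinity is at least $1-n_\omega\nu(\{z\})\epsilon^2\ge1/2$. The two Bayes classifiers disagree at $x$, so the sum of the error probabilities is at least $\sum(p_+\wedge p_-)$. By Cauchy–Schwarz,
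$$\frac14\le\Bigl(\sum\sqrt{p_+p_-}\Bigr)^2\le\sum(p_+\wedge p_-)\sum(p_+\vee p_-)\le2\sum(p_+\wedge p_-).\qquad∎$$

We next record how to check (D3). Let $c_0=(8d)^{-(1+d)}$. Since $C_{\rm L}\ge c_0^{-\gamma_w}$, it suffices to show that
$$\mathbb P\{\rho_w(X)<c_0t\}\le t^{\gamma_w}\qquad\text{for all }w\ne\mathbf 0\text{ and }t\in(0,1]. \tag{5}$$
Each sign vector has probability $2^{-d}$, so
$$\rho_w(X)\ge2^{-d}\inf_{0<r<1}r^{-d_w}\,\nu\bigl(\{z:\|z^w-Z^w\|<r\}\bigr). \tag{6}$$
In particular, $\rho_w(X)\ge2^{-d}\nu(\{z\})$ whenever $z^w=Z^w$. Every anchor has $\nu$-mass at least $1/(d2^{d+1})$, and hence
$$\rho_w(X)\ge c_0\qquad\text{whenever }Z^w=z^w\text{ for some }z\in\mathcal A. \tag{7}$$

### 4.2. Proof of the lower bound in Theorem 1

Choose $\omega$ to attain the maximum in $R_\star$. Set
$$\epsilon=\epsilon_\omega,\qquad h=\epsilon^{1/\beta_\omega},\qquad \xi=\epsilon^{\alpha/\gamma_\omega}.$$
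These lie in $(0,1]$ and satisfy $n_\omega\xi h^{d_\omega}\epsilon^2\le1$. The hard location will be $\omega$ itself, regarded as a point of $\mathbb R^d$.

Let $T=h\lfloor U^{1/d_\omega}/h\rfloor$, with $U$ uniform on $(0,1)$. Then $0\le T<1$ and
$$\mathbb P(T=0)=h^{d_\omega},\qquad \mathbb P(T<r)\ge r^{d_\omega}\quad\text{for }0<r<1. \tag{8}$$
Fix $j_0$ with $\omega_{j_0}=1$. Let $\tau$ be the law of $\omega+Te_{j_0}$, and let $\mathcal Z$ be its support. Points of $\mathcal Z$ have all coordinates below $2$, whereas each anchor has a coordinate equal to $3$, so (a) holds.

Set $g_\pm(\omega)=\pm\epsilon/2$, and $g_\pm=\epsilon/2$ on the rest of $\mathcal Z$. Distinct points of $\mathcal Z$ are at least $h$ apart, so (b) holds. Finally, put
$$\nu=\Bigl(1-\frac\xi2\Bigr)\pi+\frac\xi2\,\tau,\qquad m=\min_{z\in\mathcal A\cup\mathcal Z}\nu(\{z\}),\qquad a=\frac{\epsilon^\alpha}2=\frac{\xi^{\gamma_\omega}}2,\qquad p=a\,m^{\|\boldsymbol\gamma\|_\infty},$$
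and generate $(Z,O)$ as follows:

- with probability $p$, draw $Z\sim\nu$ and, independently, $O$ uniformly from $\mathcal O$;
- with probability $a$, set $Z=\omega$ and $O=\mathbf 0$;
- otherwise, draw $Z\sim\pi$ and set $O=\mathbf 0$.

Then (c) holds. By Lemma 2, only (D5) and (D3) remain to be checked.

*Margin.* We have $\Delta(X)=1/2$ if $Z\in\mathcal A$, and $\Delta(X)=\epsilon/2$ otherwise. The latter event has probability at most $a+p\le\epsilon^\alpha$. Thus $\mathbb P\{\Delta(X)<t\}\le(2t)^\alpha$ for all $t>0$, which gives (D5).

*Tails.* Fix $w\ne\mathbf 0$ and $t\in(0,1]$. By (7), anchors contribute nothing to the probability in (5).

If $Z\in\mathcal Z\setminus\{\omega\}$, then $\rho_w(X)\ge c_0m$ by (6). These points therefore contribute only when $t>m$, and then at most $p\le t^{\gamma_w}/2$.

Now let $Z=\omega$. If $\omega\not\preceq w$, choose $j$ with $\omega_j=1$ and $w_j=0$. Then $Z^w=(\omega+2e_j)^w$, so by (7) there is no contribution. If $\omega\preceq w$, then $d_w\ge d_\omega$, so (6) and (8) give $\rho_w(X)\ge2^{-d-1}\xi\ge c_0\xi$. There is thus a contribution only when $t>\xi$. The mass $a=\xi^{\gamma_\omega}/2$ is then at most $t^{\gamma_w}/2$, because $\gamma_w\le\gamma_\omega$. Any further mass at $\omega$ comes from the component of probability $p$. Since $t>\xi\ge m$, the bound $p\le t^{\gamma_w}/2$ covers that whole component. This proves (5).

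*Testing.* We have shown that $Q_{g_+},Q_{g_-}\in\mathcal Q'_{\rm Miss}$. Since $\nu(\{\omega\})=\xi h^{d_\omega}/2$, Lemma 3 applies with $z=\omega$. The set $\{x:|x|=\omega\}$ has $\mu$-mass at least $a$, and $2\Delta=\epsilon$ there. So for any classifier the two expected excess risks sum to at least $a\epsilon/8$, and
$$\mathcal M\ge\frac{a\epsilon}{16}=\frac{R_\star}{32}.\qquad∎$$

### 4.3. Proof of the upper bound in Theorem 1

If $n_\omega\le1$ for some $\omega\in\Omega_\star$, then $\mathcal M\le1=R_\star$. We may therefore assume that every $\epsilon_\omega$ is less than $1$. Fix $Q\in\mathcal Q'_{\rm Miss}$, take the classifier of Section 3 and put $A=2^dC_{\rm S}$.

We use the following elementary fact twice. If $W\ge0$ and $\mathbb P(W<t)\le Bt^\kappa$ for all $t>0$, where $\kappa\ge0$, then for $b>0$,
$$\mathbb Ee^{-W/b}=\int_0^\infty e^{-y}\,\mathbb P(W<by)\,dy\le B\,\Gamma(1+\kappa)\,b^\kappa. \tag{9}$$

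**Lemma 4.** *For $v\in\mathcal D$, $x\in\operatorname{supp}\mu$ and $y\in[0,1]$,*
$$\mathbb P\bigl\{|\hat\eta_v(x)-\eta_v(x)|\ge y\bigr\}\le3\,\mathbb E\exp\Bigl\{-\frac{y}{2A\lambda_v(x)}\Bigr\}.$$

*Proof.* Condition on $(X_i^v:v\preceq o_i)$. This fixes $\lambda=\lambda_v(x)$ and $I=I_v(x,\lambda)$. By (D1), the labels $(Y_i)_{i\in I}$ are then independent with means $\eta_v(X_i)$.

If $y<2A\lambda$, then $3e^{-y/(2A\lambda)}>1$ and there is nothing to prove. Otherwise $\lambda\le1$. Since $\beta_w\ge\beta_v$ for $w\preceq v$, it follows from (1) and (D4) that
$$|\eta_v(X_i)-\eta_v(x)|\le A\lambda\le y/2\qquad\text{for all }i\in I.$$
As $\#I\ge\lambda^{-2}$, Hoeffding's inequality bounds the conditional probability by $2e^{-y^2/(2\lambda^2)}\le2e^{-y/(2A\lambda)}$. Now take expectations. ∎

**Lemma 5.** *If $v\preceq\omega\in\Omega_\star$ and $0<t<1$, then*
$$\mathbb P\{\lambda_v(X)>t\}\le C_\omega\,\epsilon_\omega^{\alpha}\,(\epsilon_\omega/t)^{\theta_\omega},\qquad\text{where }C_\omega=e\,2^{\gamma_\omega}\Gamma(1+\gamma_\omega)\,C_{\rm L}.$$

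*Proof.* Fix $x$, and let $N$ count the indices $i$ with $\omega\preceq o_i$ and $\|X_i^\omega-x^\omega\|<t^{1/\beta_\omega}$. It is a sum of independent Bernoulli variables, and $\mathbb EN\ge n_\omega\rho_\omega(x)t^{d_\omega/\beta_\omega}$.

All of these indices lie in $I_v(x,t)$, because projection does not increase distances and $\beta_v\ge\beta_\omega$. Hence $\lambda_v(x)>t$ implies $t^2N<1$. Using $1-e^{-t^2}\ge t^2/2$, we obtain
$$\mathbb P\{\lambda_v(x)>t\}\le e\,\mathbb Ee^{-t^2N}\le e\exp\bigl\{-(1-e^{-t^2})\mathbb EN\bigr\}\le e\exp\bigl\{-\tfrac12n_\omega t^{2+d_\omega/\beta_\omega}\rho_\omega(x)\bigr\}.$$
Integrating over $x\sim\mu$ with (9) and (D3) gives the bound $C_\omega n_\omega^{-\gamma_\omega}t^{-\theta_\omega}$. Finally, $n_\omega^{-\gamma_\omega}=\epsilon_\omega^{\theta_\omega+\alpha}$. ∎

*Proof of the upper bound.* Write $\Delta=\Delta(X)$, $\lambda_v=\lambda_v(X)$ and $K=4\cdot3^dA$. If $\hat C(X)\ne C^{\rm Bayes}(X)$, then $|\hat\eta(X)-\eta(X)|\ge\Delta$. By (3), some $v\in\mathcal D$ then has $|\hat\eta_v(X)-\eta_v(X)|\ge3^{-d}\Delta$. Lemma 4 gives
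$$\mathbb E\,\mathcal E(\hat C)\le6\sum_{v\in\mathcal D}\mathbb E\bigl\{\Delta e^{-2\Delta/(K\lambda_v)}\bigr\}. \tag{10}$$

Fix $v\in\mathcal D$, choose $\omega\in\Omega_\star$ with $v\preceq\omega$, and let $\epsilon=\epsilon_\omega$. Since $\Delta\le1$ and $\Delta e^{-\Delta/b}\le b$ for all $b>0$,
$$\Delta e^{-2\Delta/(K\lambda_v)}\le K\epsilon\,e^{-\Delta/(K\epsilon)}+K(\lambda_v\wedge1)\,\mathbf 1\{\lambda_v>\epsilon\}.$$
By (9) and (D5), the first term has expectation at most $C_{\rm M}\Gamma(1+\alpha)(K\epsilon)^{1+\alpha}$. By Lemma 5 and the assumption $\theta_\omega>1$, the second has expectation
$$K\epsilon\,\mathbb P(\lambda_v>\epsilon)+K\int_\epsilon^1\mathbb P(\lambda_v>t)\,dt\le\frac{KC_\omega\theta_\omega}{\theta_\omega-1}\,\epsilon^{1+\alpha}.$$
Each of the at most $2^d$ terms in (10) is therefore bounded by a constant multiple of $R_\star$. This completes the proof of Theorem 1. ∎

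## S1. The lower bound when data are missing completely at random

This supplementary section is not used above. It shows that Lemmas 2 and 3 also give the lower bound under independent missingness. The argument is of Assouad type, as in SBC and Reeve, Cannings and Samworth (2021), but one lattice serves for all tail exponents.

**Proposition S1.** *In the setting of Theorem 1, suppose also that $\alpha\beta_\omega\le d_\omega$ for all $\omega\in\Omega_\star$. If the supremum defining $\mathcal M$ is restricted to distributions under which $O$ is uniform on $\mathcal O$ and independent of $(X,Y)$, then the minimax risk is at least $4^{-d-3}2^{-1-\alpha}R_\star$.*

*Proof.* Let $\omega$ attain the maximum in $R_\star$, and write $s=d_\omega$ and $\beta=\beta_\omega$. Relabel the coordinates so that $\omega$ consists of the first $s$ of them and $\gamma_1=\gamma_\omega$. Let $q\geq 2$ be the least power of two strictly greater than $\epsilon_\omega^{-1/\beta}$. Set $\epsilon=q^{-\beta}\in[\epsilon_\omega/2,\epsilon_\omega]$ and $\xi=\epsilon^{\alpha/\gamma_\omega}$.

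Write $H_k=[k]\times[k\wedge q]^{s-1}$, and take the largest $k\in\{1,2,4,\dots\}$ with $\xi q^{-s}\#H_k\le\epsilon^\alpha$. The value $k=1$ qualifies because $\alpha\beta\le s$. Let $G=[2k+q]\times[q]^{s-1}$, and identify $y\in G$ with $4\omega+(y,0,\dots,0)/q$. These points form a set $\mathcal Z$ satisfying (a).

With $u=(2q)^{-s}/4$, let $\nu$ give mass $\xi u$ to each point of $H_{2k}$, and mass $u$ to each other point of $G$. The choice of $k$, together with $\#H_{2k}\le2^s\#H_k$ and $\#(G\setminus H_{2k})\le2q^s$, gives
$$\nu(H_k)\ge4^{-s-1}\epsilon^\alpha,\qquad \nu(H_{2k})\le\epsilon^\alpha/4,\qquad \nu(G)\le1/2.$$
Spread the remaining mass in proportion to $\pi$. Take $Z\sim\nu$ and, independently, $O$ uniform on $\mathcal O$, so that (c) holds.

For $\sigma\in\{-1,1\}^{H_k}$, extended by $1$ to the rest of $G$, put
$$g_\sigma(y)=\frac{\sigma_y}2\Bigl(\frac{\psi(y)}q\Bigr)^\beta,\qquad \psi(y)=\bigl\{1\vee(\|y\|_\infty-k)\bigr\}\wedge q.$$
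If $\sigma_y=\sigma_{y'}$, the inequality in (b) holds because $\psi$ is $1$-Lipschitz. Otherwise one of the two points lies in $H_k$, so both $\psi(y)$ and $\psi(y')$ are at most $\|y-y'\|$, and it holds again.

*Margin.* Since $\Delta(X)\ge\epsilon/2$, we need only consider $t\in(\epsilon/2,1/2]$. A point $y\in G\setminus H_{2k}$ has $\|y\|_\infty-k>\|y\|_\infty/2$. Hence $|g_\sigma(y)|<t$ forces $\|y\|_\infty<2q(2t)^{1/\beta}$. Counting such points gives
$$\mathbb P\{\Delta(X)<t\}\le\frac{\epsilon^\alpha}4+\frac{(2t)^{s/\beta}}4\le(2t)^\alpha.$$

*Tails.* Suppose that $Z$ lies in a lattice cube of $(q/2)^s$ points of $G$, each of mass at least $\zeta u$. For $0<r<1$, let $\ell=\lceil rq/(2\sqrt d)\rceil\le q/2$. In each coordinate common to $w$ and $\omega$, restrict the cube to $\ell$ consecutive values that include the value at $Z$. At least $(q/2)^s(r/\sqrt d)^{d_w}$ points remain, and each satisfies $\|z^w-Z^w\|<r$. By (6),
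$$\rho_w(X)\ge2^{-d}4^{-s-1}d^{-d/2}\zeta\ge c_0\zeta.$$

Every point of $G$ lies in such a cube with $\zeta=\xi$. A point outside $H_{2k}$ lies in a box $\{y\in G:y_j>2k\}$ for some $j$. As $k$ and $q$ are powers of two, every side of this box has at least $q/2$ points, so there we may take $\zeta=1$.

If $w_1=0$, changing the first lattice coordinate to $2k+1$ leaves the right-hand side of (6) unchanged, so $\rho_w(X)\ge c_0$ always. If $w_1=1$, then $\gamma_w\le\gamma_\omega$. The probability in (5) is then zero for $t\le\xi$, and for $t>\xi$ it is at most $\nu(H_{2k})\le\xi^{\gamma_\omega}\le t^{\gamma_w}$. Thus every $Q_{g_\sigma}$ belongs to $\mathcal Q'_{\rm Miss}$.

*Testing.* For $y\in H_k$, pair the sign vectors that differ only at $y$. Since $n_\omega\xi u\epsilon^2\le1/2$, Lemma 3 applies to each pair. At every reflection of $y$, the error probability averaged over $\sigma$ is therefore at least $1/16$. The average expected excess risk is at least
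$$\frac{\epsilon\,\nu(H_k)}{16}\ge4^{-d-3}\epsilon^{1+\alpha}\ge4^{-d-3}2^{-1-\alpha}R_\star.\qquad∎$$

## References

Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *Ann. Statist.*, 35, 608–633.

Gadat, S., Klein, T. and Marteau, C. (2016). Classification in general finite dimensional spaces with the $k$-nearest neighbor rule. *Ann. Statist.*, 44, 982–1009.

Gaïffas, S. (2005). Convergence rates for pointwise curve estimation with a degenerate design. *Math. Methods Statist.*, 14, 1–27.

Guerre, E. (2000). Design adaptive nearest neighbor regression estimation. *J. Multivariate Anal.*, 75, 219–244.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58, 13–30.

Kpotufe, S. (2011). $k$-NN regression adapts to local intrinsic dimension. *Advances in Neural Information Processing Systems*, 24.

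Kpotufe, S. and Martinet, G. (2021). Marginal singularity and the benefits of labels in covariate-shift. *Ann. Statist.*, 49, 3299–3323.

Reeve, H. W. J., Cannings, T. I. and Samworth, R. J. (2021). Adaptive transfer learning. *Ann. Statist.*, 49, 3618–3649.

Sell, T., Berrett, T. B. and Cannings, T. I. (2024). Nonparametric classification with missing data. *Ann. Statist.*, 52, 1178–1200. arXiv:2305.11672.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.
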